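# The worst-case strength of lifted cover inequalities for the precedence-constrained knapsack problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Park and Park gave two procedures for lifting the minimal induced cover inequalities of the precedence-constrained knapsack problem. We determine how much any lifting of these inequalities can achieve in the worst case. Suppose that the profits are nonnegative and that $m$ of them are positive. After all liftings are added to the linear relaxation, including simultaneous liftings with arbitrary real coefficients, the worst-case integrality gap is $m/(\log^* m+O(1))$, where $\log^*$ is the iterated logarithm. If the coefficients of the predecessors come from the combinatorial procedure of Park and Park, the worst-case gap is exactly $m/2$ for $m\ge3$, however the other variables are lifted. The instances for the first result are slightly superpolynomial in $m$. In terms of the total number $n$ of variables, we show that the liftings with nonnegative integer coefficients can leave a gap of $n^{1-o(1)}$.

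*Keywords:* Precedence constraints; Cover inequality; Simultaneous lifting; Integrality gap; Ramsey number

## 1. Introduction

Let $N$ be a set of $n$ items with a partial order $\preceq$. Item $i$ has a weight $a_i\in Z_+$ and a profit $w_i$, and $b$ is a positive capacity. The precedence-constrained knapsack problem is

$$
\begin{aligned}
\text{(PK)}\quad \max\ & \sum_{i\in N} w_ix_i\\
\text{s.t.}\ & \sum_{i\in N}a_ix_i\le b,\\
& x_i\ge x_j\quad\text{if } i\preceq j,\\
& x\in\{0,1\}^N .
\end{aligned}
$$

In a typical application, profitable *parts* require *tools*, and the tools compete for space in a magazine. Our constructions use this vocabulary.

Boyd [3] extended cover inequalities to (PK). Park and Park [14] defined minimal induced covers and lifted their predecessors by a linear-time method, called Procedure A. They showed that a greedy order is optimal for this procedure and that lifted induced covers cut off every fractional vertex of the linear relaxation. For the remaining variables they proposed a heuristic.

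Van de Leensel et al. [12] proved that exact lifting of these remaining variables is strongly NP-hard. Boland et al. [2] found clique facets that the cover-based procedures miss, and Espinoza et al. [8] developed further separation and lifting techniques.

We ask how strong the relaxation would become if every possible lifting were available at no cost. Worst-case comparisons of this kind were made by Goemans [10] for the traveling salesman problem and by Faenza et al. [9] for the minimum knapsack problem. We know of no earlier work that determines the worst case for lifted covers of (PK).

Let $w\ge0$ have $m$ positive entries. The worst-case gap of the linear relaxation is then $m$. Our results are as follows.

1. With all liftings of all minimal induced cover inequalities, the worst-case gap is at least $m/(\log^*m+9)$. It is at most $m/(\log^*m-4)$ when $\log^*m\ge5$. In particular, a gap of $m/14$ can remain for every $m\le 2^{65536}$. The lower-bound instances have at most $m^{\log^*m+O(1)}$ items.
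2. If the predecessors receive their coefficients from Procedure A, the worst-case gap is exactly $m/2$ for $m\ge3$, even when all liftings of the other variables are added. Thus no replacement for the heuristic of [14] improves this worst case.
3. In terms of $n$, the two procedures of [14], applied to all minimal induced covers, can leave a gap of $(1/2-o(1))n$. The family of all liftings with nonnegative integer coefficients can leave a gap of $n/2^{O(\sqrt{\log n})}$.

The iterated logarithm comes from hypergraph Ramsey numbers. The two Ramsey estimates that we need are known, and our contribution is to show that they govern the strength of lifting.

Section 2 defines the families of inequalities, and Section 3 supplies the Ramsey estimates. Sections 4 and 5 prove the two bounds in the first result. Section 6 treats Procedure A, Section 7 gives the bounds in terms of $n$, and Section 8 lists what remains open.

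## 2. Notations and definitions

We use the notation of [14]. For $C\subseteq N$, let $R(C)$ be the set of strict predecessors of members of $C$, and let $T(C)=C\cup R(C)$ be the *closure* of $C$. Let $R_2(C)$ consist of the items that strictly precede at least two members of $C$. For a vector $x$, write $x(C)=\sum_{i\in C}x_i$. We abbreviate $C\cup\{i\}$ and $C\setminus\{i\}$ to $C+i$ and $C-i$.

A set $A$ *fits* if $a(T(A))\le b$. It is *feasible* if it fits and $T(A)=A$. As in [14], every single item is assumed to fit. We denote the optimal value of (PK) by $z^*$ and the linear relaxation by $P_{\rm LP}$. Throughout, $w\ge 0$ and $w\ne0$. Hence $w(A)\le z^*$ whenever $A$ fits.

An *induced cover* is a set $C$ of pairwise incomparable items that does not fit. It is a *minimal induced cover* (MIC) if $C-i$ fits for every $i\in C$.

**Definition 2.1.** A *lifted MIC inequality* is an inequality, valid for (PK), of the form

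$$
x(C)+\sum_{j\in R(C)}\gamma_j(1-x_j)+\sum_{j\in N\setminus T(C)}\alpha_jx_j\le |C|-1, \tag{1}
$$

where $C$ is an MIC and the $\gamma_j$ and $\alpha_j$ are real numbers of any sign.

These are all the valid inequalities that become $x(C)\le|C|-1$ when the variables in $R(C)$ are set to 1 and those outside $T(C)$ are set to 0. They include simultaneous liftings in the sense of Zemel [16].

Procedure A can be described as follows. Start with the partition of $C$ into singletons. Process the items of $R_2(C)$ in any order in which each item comes after its successors in $R_2(C)$. When $j$ is processed, merge all classes that contain a successor of $j$, and let $\gamma_j$ be the number of these classes minus one. The other items of $R(C)$ get $\gamma_j=0$.

Table 1 defines the families that we compare.

*Table 1. Families of lifted MIC inequalities*

| Family | Restriction in (1) |
|---|---|
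| $\mathcal L$ | none |
| $\mathcal A$ | $\gamma$ is an output of Procedure A, and $\alpha$ is arbitrary |
| $\mathcal S$ | $\gamma$ and $\alpha$ are nonnegative and integral |

The usual scheme applies Procedure A and then lifts the other variables exactly, one at a time, each after its predecessors. Each $\alpha_j$ is then the least slack of an integral valid inequality over certain feasible sets, so the result belongs to $\mathcal A\cap\mathcal S$.

The same holds for the heuristic of [14, Section 8]. Its coefficients are integers between 0 and $\omega(C)-1$, where $\omega(C)$ is the number of components of the precedence graph on $C\cup R_2(C)$.

**Definition 2.2.** The *gap* of a family $\mathcal F$ on an instance is

$$
\frac1{z^*}\max\{wx : x\in P_{\rm LP},\ x\text{ satisfies every inequality in }\mathcal F\}.
$$

The *worst-case gap* $\Gamma_{\mathcal F}(m)$ is the supremum of the gap over all instances with exactly $m$ positive profits.

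Since $w_i\le z^*$ for every $i$, no gap exceeds $m$. Finally, let $\tau(0)=1$ and $\tau(h+1)=2^{\tau(h)}$. Then $\log^*m$ is the least $h$ with $\tau(h)\ge m$.

## 3. Two Ramsey estimates

A vertex set of a hypergraph is *independent* if it contains no edge. The first lemma is a lower bound on the Ramsey number $r_k(k+1,k+2)$. It is known from Pudlák et al. [15] and Bai et al. [1], who build on Duffus et al. [5]. For completeness we give a short proof, which uses the color reduction of Harner and Entringer [11] and a local marking rule in the style of Cole and Vishkin [4].

**Lemma 3.1.** *Let $m\ge2$ and $k=\log^*m+6$. There is a $k$-uniform hypergraph on $\{1,\dots,m\}$ such that*

*(a) every set of $k+1$ vertices has a $k$-subset that is not an edge;*

*(b) every independent set has at most $k+1$ vertices.*

**Proof.** Put $L=\log^*m$, $q_0=4$ and $q_{i+1}=\binom{q_i}{\lfloor q_i/2\rfloor}$. The first terms are $4,6,20,184756$. Since $q_3\ge2\tau(4)$ and $\binom{2t}{t}\ge2^{t+1}$ for $t\ge3$, we have $q_i\ge\tau(i+1)$ for all $i$. In particular, $m\le q_{L-1}$.

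An *$\ell$-window* of a set of integers consists of $\ell$ elements that are consecutive in that set. Call a coloring of the $\ell$-subsets of $\{1,\dots,m\}$ *proper* if the two $\ell$-windows of every $(\ell+1)$-set have different colors. The 1-sets have a proper coloring with $q_{L-1}$ colors.

Suppose that the $\ell$-sets are properly colored with $q_{i+1}$ colors. Identify the colors with the $\lfloor q_i/2\rfloor$-subsets of $\{1,\dots,q_i\}$. If the windows of an $(\ell+1)$-set have colors $A$ and $B$, in this order, color the set with an element of $B\setminus A$. This coloring is proper. Indeed, if the $\ell$-windows of an $(\ell+2)$-set have colors $A,B,B'$, then its first $(\ell+1)$-window gets a color in $B$ and its second gets a color outside $B$. By induction, the $L$-sets have a proper coloring with colors $1,2,3,4$.

Arrange the $L$-windows of a set in a path. Go through the colors in increasing order, and mark a window if neither of its neighbors has been marked. No two adjacent windows are marked, and every unmarked window has a marked neighbor. By induction on $c$, the status of a window of color $c$ depends only on the colors within distance $c-1\le3$.

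A $k$-set has seven $L$-windows. Declare it an edge if the fourth is marked. In a $(k+1)$-set, windows 4 and 5 are not both marked, so its first and last $k$ elements do not both form edges. In a $(k+2)$-set, one of windows 4, 5 and 6 is marked, so the set contains an edge. □

Given a 2-coloring of all subsets of a set, call $H$ *homogeneous* if the color of a subset of $H$ depends only on its cardinality. The second lemma follows the argument of Erdős and Rado [7].

**Lemma 3.2.** *Let $\rho_2=3$ and $\rho_{k+1}=2^{\rho_k^k}$. For $k\ge2$, every 2-coloring of the subsets of a set with at least $\rho_k$ elements has a homogeneous set of size $k$. Moreover, $\rho_k^{2k}\le\tau(k+2)$.*

**Proof.** For $k=2$, two of any three singletons have the same color. Assume the claim for $k$, put $M=\rho_k$, and start with a pool of at least $2^{M^k}$ elements. To *split by $A$* means to divide the pool according to the color of $A+v$ and keep the larger part.

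First split by $\emptyset$. Then, for $i=1,\dots,M$, remove an element $v_i$ from the pool and split by every $A\subseteq\{v_1,\dots,v_i\}$ with $v_i\in A$ and $|A|\le k-1$. The number of removals and splits is at most

$$
M+\sum_{j=0}^{k-1}\binom Mj\le 3M^{k-1}\le M^k .
$$

Each operation keeps at least half of a pool of size at least two. Hence some element $v_{M+1}$ remains. For $A\subseteq\{v_1,\dots,v_M\}$ with $|A|\le k-1$, the color of $A+v_i$ is the same for all $v_i$ that come after the members of $A$.

Recolor each $A\subseteq\{v_1,\dots,v_M\}$ with the color of $A+v_{M+1}$, and take a homogeneous $k$-set $H'$ for the new coloring. Consider a nonempty proper subset of $H'+v_{M+1}$. Its original color is the new color of the set obtained by deleting its last element. Hence $H'+v_{M+1}$ is homogeneous.

Finally, $\rho_2^4=81\le\tau(4)$. Since $2k+2\le\rho_k^k$, we also have $\rho_{k+1}^{2k+2}\le2^{\rho_k^{2k}}$, and the last assertion follows by induction. □

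## 4. A lower bound for all liftings

Fix $m\ge2$ and $k=\log^*m+6$. Take the hypergraph of Lemma 3.1, with vertex set $V$. We will make its edges the MICs among the profitable items. Property (a) then prevents one such item from being lifted profitably into a cover of others.

The encoding needs auxiliary items, and these create new covers and new coefficients. Both are controlled by taking many copies of each auxiliary item. Put

$$
\eta=\frac1{k^2},\qquad \xi=1-\frac1k-\eta,\qquad D=mk^2(k+2).
$$

The instance is as follows.

- Each $i\in V$ is a part, with weight 0 and profit 1.
- For each maximal independent set $F$ there are $D$ tools $(F,1),\dots,(F,D)$, each with weight 1 and profit 0. Let $K$ be the set of all tools.
- The tool $(F,d)$ precedes the part $i$ if and only if $i\notin F$.
- The capacity is $b=|K|-1$.

Thus a set fits if and only if its closure misses some tool. For $S\subseteq V$, let

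$$
U(S)=K\setminus R(S)=\{(F,d): S\subseteq F\}.
$$

Then $|U(S)|\ge D$ if $S$ is independent, and $U(S)=\emptyset$ otherwise. So a set of parts fits exactly when it is independent, and $z^*\le k+1$.

**Lemma 4.1.** *Every induced cover has the form $C=S\cup U(S)$ with $S\subseteq V$, and then $N\setminus T(C)=V\setminus S$. If $C$ is an MIC, then $S$ is independent or is an edge.*

**Proof.** Let $S=C\cap V$. Incomparability gives $C\cap K\subseteq U(S)$. Since $C$ does not fit, $T(C)$ contains every tool, and therefore $U(S)\subseteq C$. If $S$ is not independent, then $C=S$. For an MIC, every proper subset of $S$ is then independent, so $S$ is an edge. □

Define $\bar x_i=\xi$ for parts and $\bar x_j=1-\eta$ for tools. We have $\bar x\in P_{\rm LP}$, because $0\le\xi\le1-\eta$ and $\eta|K|\ge\eta D\ge1$.

**Proposition 4.2.** *The point $\bar x$ satisfies every inequality in $\mathcal L$.*

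**Proof.** Consider a valid inequality (1) for an MIC $C=S\cup U(S)$. Set $\gamma_j=0$ for $j\in U(S)$, and write

$$
\gamma^+=\sum_{j\in K}\max(\gamma_j,0),\qquad \gamma^-=\sum_{j\in K}\max(-\gamma_j,0).
$$

Let $Y=\{j:\gamma_j>0\}$. If $Y\neq\emptyset$, then $K\setminus Y$ is feasible and contains $U(S)$. Substituting it into (1) gives $|U(S)|+\gamma^+\le|C|-1$. Whether or not $Y$ is empty, it follows that

$$
\gamma^+\le|S|. \tag{2}
$$

Put $\beta=0$ if $S$ is an edge, and $\beta=|S|$ if $S$ is independent. We claim that

$$
\alpha_i\le\beta+\gamma^-/D\qquad\text{for all } i\in V\setminus S. \tag{3}
$$

To prove this, note that $I\cup(K-j)$ is feasible whenever $I$ is independent and $j\in U(I)$.

If $S$ is an edge, Lemma 3.1(a) gives $c\in S$ such that $I=S-c+i$ is independent. Substituting $I\cup(K-j)$ into (1) gives

$$
k-1+\gamma_j+\alpha_i\le k-1 .
$$

If $S$ is independent, take $I=\{i\}$. The set $I\cup(K-j)$ contains at least $|U(S)|-1$ members of $C$, so

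$$
|U(S)|-1+\gamma_j+\alpha_i\le|U(S)|+|S|-1 .
$$

In both cases $\alpha_i\le\beta-\gamma_j$ for every $j\in U(I)$. Averaging over $D$ such tools proves (3).

By (2) and (3), the left-hand side of (1) at $\bar x$ is at most

$$
\bar x(C)+\eta(|S|-\gamma^-)+m(\beta+\gamma^-/D)\ \le\ \bar x(C)+\eta|S|+m\beta, \tag{4}
$$

where we used $\eta D\ge m$. If $S$ is an edge, the last expression equals $k(\xi+\eta)=k-1$. If $S$ is independent, it is at most

$$
|C|-\eta|U(S)|+m(k+1)\le|C|-m(k+2)+m(k+1)\le|C|-1. \qquad □
$$

**Theorem 4.3.** *For every $m\ge2$ there is an instance with $m$ positive profits on which the gap of $\mathcal L$ is at least $m/(\log^*m+9)$. Its precedence graph is bipartite, its weights and profits are 0 or 1, and it has at most $m^{\log^*m+O(1)}$ items.*

**Proof.** By Proposition 4.2, the gap is at least $m\xi/(k+1)$. For $k\ge5$ we have $(k+1)(k+3)\le2k^2$, which is equivalent to $\xi\ge(k+1)/(k+3)$. Hence the gap is at least $m/(k+3)$. There are at most $m^{k+2}$ independent sets, which gives the bound on the number of items. □

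No two items of this instance conflict, so the clique inequalities of [2] add nothing. The point $\bar x$ also survives Procedure A on nonminimal induced covers, as used in [14, Section 7]. For independent $S$, the proof above did not use minimality. For any other $S$, we have $|S|\ge k$ and $\alpha=0$, so (2) bounds the left-hand side by $|S|(1-1/k)\le|S|-1$.

Minimality is essential once $\alpha$ is unrestricted. Any $k+2$ parts form an induced cover, and relative to this cover the inequality $x(V)\le k+1$ has the form (1).

## 5. The matching upper bound

We partition the profitable items into homogeneous sets, as Erdős [6] did to compare the chromatic number of a graph with its clique number. On each such set we use a clique inequality for independence systems in the sense of Nemhauser and Trotter [13]; compare also the $K$-covers of [3].

**Lemma 5.1.** *Let $H\subseteq N$ be nonempty, and suppose that whether a subset of $H$ fits depends only on its cardinality. If $x\in P_{\rm LP}$ satisfies $\mathcal S$, then $\sum_{i\in H}w_ix_i\le z^*$.*

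**Proof.** The claim is clear if $H$ fits. Otherwise, let $j$ be the largest size of a subset of $H$ that fits, so that $1\le j<|H|$.

The items of $H$ are pairwise incomparable. Indeed, a $(j+1)$-subset containing two comparable items would have the same closure as one of its $j$-subsets, and so would fit. Hence every $(j+1)$-subset $C$ of $H$ is an MIC, and $H\setminus C$ is disjoint from $T(C)$.

The valid inequality $x(H)\le j$ therefore belongs to $\mathcal S$. Together with $0\le x\le1$, it bounds $\sum_{i\in H}w_ix_i$ by the sum of the $j$ largest profits in $H$. The corresponding $j$ items fit, so this sum is at most $z^*$. □

**Theorem 5.2.** *If $\log^*m\ge5$, then*

$$
\frac m{\log^*m+9}\ \le\ \Gamma_{\mathcal L}(m)\ \le\ \Gamma_{\mathcal S}(m)\ \le\ \frac m{\log^*m-4}.
$$

**Proof.** The first inequality is Theorem 4.3, and the second holds because $\mathcal S\subseteq\mathcal L$. For the third, put $k=\log^*m-3\ge2$. By Lemma 3.2,

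$$
m>\tau(k+2)\ge\rho_k^{2k}\ge k^2\rho_k .
$$

Color each set of profitable items according to whether it fits. Remove homogeneous $k$-sets one at a time until fewer than $\rho_k$ profitable items remain.

Let $x\in P_{\rm LP}$ satisfy $\mathcal S$. By Lemma 5.1, each removed set contributes at most $z^*$ to $wx$, and so does each remaining item. Therefore

$$
\frac{wx}{z^*}\le\frac mk+\rho_k\le\frac mk+\frac m{k^2}\le\frac m{k-1}. \qquad □
$$

Park and Park also discuss minimal dependent sets, or *circuits*, of independence systems. In that setting the result needs no auxiliary items.

**Corollary 5.3.** *Let $\log^*m\ge5$, and consider independence systems on $m$ elements in which all singletons are independent. Take the relaxation given by $0\le x\le1$ and all valid inequalities $x(C)+\sum_{j\notin C}\alpha_jx_j\le|C|-1$ with $C$ a circuit. Its worst-case gap for nonnegative profits lies between $m/(\log^*m+9)$ and $m/(\log^*m-4)$.*

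**Proof.** The upper bound follows as above, with "is independent" in place of "fits". For the lower bound, use the independent sets of Lemma 3.1 with unit profits. The circuits are the edges, and property (a) forces every $\alpha_j\le0$. Hence the point with all coordinates $1-1/k$ belongs to the relaxation, while the optimum is at most $k+1$. □

## 6. Lifting the predecessors first

The inequalities used in Section 5 have $\gamma=0$. Procedure A instead gives the predecessors maximal coefficients, and this can leave no room for the other variables.

**Theorem 6.1.** *For every $m\ge3$, we have $\Gamma_{\mathcal A}(m)=m/2$.*

**Proof.** Let $x\in P_{\rm LP}$ satisfy $\mathcal A$, and let $i,i'$ be two profitable items. If $\{i,i'\}$ does not fit, it is an MIC, and its Procedure A inequality implies $x_i+x_{i'}\le1$. So $w_ix_i+w_{i'}x_{i'}\le z^*$ whether or not the pair fits. Summing over all pairs gives $wx\le(m/2)z^*$.

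For the lower bound, fix $D\ge2$ and take the following items.

- There are $m$ parts, with weight 0 and profit 1.
- For each part $l$ there are $D$ tools of *type* $l$, with weight 1 and profit 0. They precede all parts except $l$.
- For each tool $t$ and each pair of parts $\{i,i'\}$ that it precedes, there is a *link* $p$ with weight and profit 0. It satisfies $t\prec p$, $p\prec i$ and $p\prec i'$.

Let $b=mD-1$. Again a set fits if and only if its closure misses a tool, so $z^*=1$. Put $\xi=(1-1/D)/2$. Let $\bar x$ equal $\xi$ on parts and $2\xi$ on tools and links. Then $\bar x\in P_{\rm LP}$.

Consider an inequality (1) in $\mathcal A$. The items outside $T(C)$ are parts and links, and both parts above such a link lie outside $C$. Hence

$$
\sum_{j\notin T(C)}\alpha_j\bar x_j=\xi\sum_{\text{parts } l\notin C}\alpha\bigl(T(\{l\})\setminus T(C)\bigr). \tag{5}
$$

We show that every term on the right is nonpositive, and that $\bar x$ satisfies (1) with $\alpha$ omitted.

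*Case 1: $C$ contains two parts $i,i'$.* By minimality, $C=\{i,i'\}$. Every tool in $R_2(C)$ precedes a link in $R_2(C)$. So Procedure A first processes a link $p$ of this pair and sets $\gamma_p=1$. All other $\gamma_j$ are 0. The inequality reads

$$
x_i+x_{i'}-x_p+\sum_{j\notin T(C)}\alpha_jx_j\le0 .
$$

For a part $l\notin C$, the feasible set $T(\{l\})$ contains none of $i,i',p$. Its term in (5) is therefore nonpositive. Also, $\bar x_i+\bar x_{i'}-\bar x_p=0$.

*Case 2: $C$ contains at most one part.* Each tool or link in $C$ has exactly one tool in its closure. By minimality, this tool lies in the closure of no other member of $C$. Thus every tool lies in the closure of exactly one member of $C$. Two members with a common predecessor would share a tool, so $R_2(C)=\emptyset$ and $\gamma=0$.

The closure of a part misses $D$ tools, so $C$ contains at least $D$ tools or links. It follows that $\bar x(C)\le|C|-1$.

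For a part $l\notin C$, choose a tool of type $l$ and the member $c\in C$ whose closure contains it. The set $T(C-c+l)$ misses this tool, so it is feasible. It contains $C-c$, and hence the term of $l$ in (5) is nonpositive.

Thus $\bar x$ satisfies $\mathcal A$. Its value $m\xi$ tends to $m/2$ as $D\to\infty$. □

On this instance the point with all coordinates $1-1/D$ lies in $P_{\rm LP}$. So the worst-case gap of the linear relaxation is $m$, and Procedure A halves it.

On the same instance, the inequality that allows at most one part belongs to $\mathcal S$ and closes the gap completely. Committing to Procedure A before lifting the other variables can therefore cost a factor arbitrarily close to $m/2$.

## 7. The gap in terms of the number of variables

In the preceding instances most items have profit 0. We now construct instances in which a constant fraction of the items are profitable. We begin with the inequalities actually generated in [14].

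**Proposition 7.1.** *Consider the inequalities obtained from all MICs by Procedure A followed by the heuristic of [14, Section 8], in all admissible orders. Their gap is at most $n/2$ for $n\ge2$. It is $(1/2-o(1))n$ on an infinite family of instances.*

**Proof.** These inequalities imply the unlifted MIC inequalities, so the upper bound follows as in Theorem 6.1.

For $D\ge2$, take $D^2$ types of tools, with $D$ unit-weight tools of each type. For each pair of types, take a part of profit 1 that is preceded by all tools of the other types. Add a root that precedes every other item. All other weights and profits are 0, and $b=D^3-D-1$. One part misses $2D$ tools and two parts together miss at most $D$, so $z^*=1$.

Because of the root, $\omega(C)=1$ for every MIC, and the heuristic returns $\alpha=0$. Give the root the value 1, the tools the value $1-1/D$, and the parts the value $(1-1/D)/2$. This point lies in $P_{\rm LP}$ because $D^2\ge D+1$.

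An MIC with two parts $i,i'$ yields $x_i+x_{i'}\le x_p$, where $p$ is a tool or the root. The point satisfies this inequality. Any other MIC contains at least $D$ tools and has only the root in $R_2(C)$, so its inequality is satisfied too.

The gap is therefore at least $\frac12(1-1/D)\binom{D^2}2$, while $n=\binom{D^2}2+D^3+1$. □

Next we treat the whole family $\mathcal S$. Fix $d\ge8$ and put

$$
h=\bigl\lceil\sqrt{d/2}\,\bigr\rceil,\qquad r=2h,\qquad q=2^{d-r},\qquad \xi=\frac1{r2^{r+1}} .
$$

Then $r\ge4$, $q\ge2$ and $d/h\le r$. The instance has the following $n=3\cdot2^d-2$ items.

- Each nonzero $v\in\mathbb F_2^d$ is a part, with weight 0 and profit 1.
- For each $u\in\mathbb F_2^d$ there is a *light* tool of weight 1. It precedes the parts $v$ with $\langle u,v\rangle=1$.
- For each part $v$ there is a *heavy* tool of weight $q+1$. It precedes all parts except $v$.

Tools have profit 0, and $b=a(N)-q-1$. Thus a set fits if and only if its closure misses weight more than $q$.

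The closure of a set of parts of linear rank $t$ misses $2^{d-t}$ light tools. If the set has at least two members, its closure contains every heavy tool. Hence a set of parts fits exactly when its rank is at most $r-1$, and $z^*=2^{r-1}-1$.

Let $\bar x$ equal $\xi$ on parts and $1/2$ on tools. Then $\bar x\in P_{\rm LP}$, since $a(N)\ge2(q+1)$.

**Proposition 7.2.** *The point $\bar x$ satisfies every inequality in $\mathcal S$.*

**Proof.** Consider an inequality (1) in $\mathcal S$. Write $C=S\cup B$, where $S$ consists of parts and $B$ of tools. The set $T(C)$ contains all heavy tools and misses at most $q$ light tools.

Suppose first that $S=\emptyset$. For each item $e\notin C$, some heavy tool $t$ lies outside $T(\{e\})$. Then $C-t+e$ fits, which forces $\alpha_e=0$. Since $R(C)=\emptyset$, the left-hand side at $\bar x$ is $|C|/2\le|C|-1$.

From now on, let $S\ne\emptyset$. The set $B$ is feasible by minimality and is disjoint from $R(C)$. Substituting it into (1) gives

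$$
\gamma(R(C))\le|S|-1. \tag{6}
$$

The set $S$ is linearly independent. Otherwise some member would be a sum of at least two others. Each of its predecessors would then precede one of those others, contrary to minimality. It follows that $|S|\le r$, and that $B=\emptyset$ if $|S|=r$.

Fix $s\in S$. The set $T(C-s)$ misses at least $2q$ light tools. If $|S|=r$, this holds because $C-s$ is a set of parts of rank $r-1$. If $|S|<r$, it misses the $2^{d-|S|}\ge2q$ light tools that precede $s$ and no other member of $S$, since none of these lies in $B$.

Every tool $e\notin T(C)$ is light, and $2q-1>q$. Hence $C-s+e$ fits, and $\alpha_e=0$. So only parts can have $\alpha_j>0$.

*Case 1: $|S|=r$.* Here $C=S$. Let $Q\supseteq S$ be the set of parts with a positive coefficient in (1). On any set of parts of rank at most $r-1$, the coefficients sum to at most $r-1$. Since they are integers, any $r$ members of $Q$ are linearly independent. Applying the same bound to $v\in Q\setminus S$ together with $r-2$ members of $S$ gives $\alpha_v=1$.

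Distinct $h$-subsets of $Q$ have distinct sums, since otherwise at most $2h=r$ members of $Q$ would be linearly dependent. As in the sphere-packing bound for codes, this gives

$$
(|Q|/h)^h\le\binom{|Q|}h\le2^d .
$$

Therefore $|Q|\le h2^r$. By (6), the left-hand side of (1) at $\bar x$ is at most

$$
\xi h2^r+\frac{r-1}2=\frac14+\frac{r-1}2\le r-1 .
$$

*Case 2: $1\le|S|<r$.* At least $2q$ light tools precede no member of $S$, and at most $q$ of them lie outside $T(C)$. Hence $|B|\ge q$.

For a part $v\notin S$, the set $T(B+v)$ misses the $2^{d-2}>q$ light tools that precede $s$ but not $v$. It is therefore feasible, which gives $\alpha_v\le|S|-1$. So every part has coefficient at most $r$. By (6), the left-hand side of (1) at $\bar x$ is at most

$$
\frac{|B|}2+\frac{|S|-1}2+\xi r2^d=\frac{|B|+q}2+\frac{|S|-1}2\le|C|-1. \qquad □
$$

**Theorem 7.3.** *For every $d\ge8$ there is an instance with $n=3\cdot2^d-2$ items, profits 0 or 1 and a bipartite precedence graph on which the gap of $\mathcal S$ is at least $n/2^{O(\sqrt{\log n})}$.*

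**Proof.** By Proposition 7.2, the gap is at least

$$
\frac{(2^d-1)\xi}{2^{r-1}}=\frac{2^d-1}{r4^r}.
$$

The claim follows from $r\le\sqrt{2d}+2$. □

## 8. Concluding remarks

For nonnegative profits with $m$ positive entries, Procedure A reduces the worst-case gap of (PK) from $m$ to $m/2$. No subsequent lifting reduces it further. With all coefficients free, the worst-case gap is $m/(\log^*m+O(1))$, and inequalities with coefficients 0 and 1 already achieve this bound.

In terms of $n$, the results are less complete. The worst-case gap of $\mathcal S$ lies between $n/2^{O(\sqrt{\log n})}$ and $O(n/\log^*n)$, which determines its exponent but not its order. For $\mathcal L$, Theorem 4.3 gives only $n^{\Omega(1/\log^*n)}$. We do not know whether arbitrary real liftings can leave a gap that is polynomial in $n$.

Our bounds concern covers of the original instance. One can also fix additional variables at 1, choose a cover of the restricted problem, and lift the fixed variables afterwards. Such inequalities need not have the form (1), and their worst-case strength is not determined here.
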